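\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\Ex{{\mathbb E}}
\newcommand\R{{\mathbb R}}
\newcommand\W{{\mathbb W}}
\newcommand\cC{{\mathcal C}}
\newcommand\cD{{\mathcal D}}
\newcommand\cG{{\mathcal G}}
\newcommand\cH{{\mathcal H}}
\newcommand\cL{{\mathcal L}}
\newcommand\cP{{\mathcal P}}
\newcommand\cR{{\mathcal R}}
\newcommand\cS{{\mathcal S}}
\newcommand\tran{\top}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Characteristic Polynomials of Beta Dyson's Brownian Motions as Martingales in the Temperature}
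\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected characteristic polynomial of beta Dyson's Brownian motions does not depend on $\beta$. Its zeros are the finite free convolution of the initial data with rescaled Hermite zeros, which is also the limit of the particles as $\beta\to\infty$. We show that this constant expectation comes from a martingale. For any system size and any deterministic initial data, the processes with all values of $\beta\in(0,\infty]$ can be realized as one continuous random field in which the characteristic polynomial is a martingale in the temperature $1/\beta$, simultaneously for all times. Every continuous rank-one convex function of the spectrum with polynomial growth is a submartingale, so its expectation is nonincreasing in $\beta$. This gives inequalities between the GOE, GUE and GSE perturbations of any fixed real symmetric matrix. At a fixed time, the field is the spectrum of a real symmetric matrix process all of whose minors are martingales.
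\end{abstract}

\section{Introduction}

The Gaussian beta ensemble of size $N$ and inverse temperature $\beta>0$ is the probability measure on $\W=\{x\in\R^N: x_1\le\dots\le x_N\}$ with density proportional to
\[
\prod_{i<j}|x_j-x_i|^\beta\prod_{l=1}^N e^{-\beta x_l^2/4}.
\]
For $\beta=1,2,4$ it describes the spectrum of the Gaussian Orthogonal, Unitary and Symplectic Ensembles (GOE, GUE and GSE). For every $\beta$ it describes the spectrum of a symmetric tridiagonal matrix $H_{N,\beta}$ with independent entries, where $H_{N,\beta}(i,i)$ is centered Gaussian with variance $2/\beta$ and $H_{N,\beta}(i,i+1)^2\sim\chi^2_{(N-i)\beta}/\beta$ \cite{DE02}.

The corresponding dynamics, beta Dyson's Brownian motions, are given by
\begin{equation}\label{DBM}
d\lambda_i^{(\beta)}(t)=\sqrt{\frac2\beta}\,db_i(t)+\sum_{j:j\ne i}\frac{dt}{\lambda_i^{(\beta)}(t)-\lambda_j^{(\beta)}(t)},\qquad \lambda^{(\beta)}(0)=a\in\W,
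\end{equation}
with independent standard Brownian motions $b_i$. For all $\beta>0$ this system has a unique $\W$-valued strong solution, and its drift is locally integrable in time \cite{CL97}. When $\beta=1,2,4$, the vector $\lambda^{(\beta)}(t)$ is distributed as the spectrum of $\diag(a)+\sqrt t\,G$, where $G$ is a GOE, GUE or GSE matrix with $\Ex|G_{12}|^2=1$.

Let $z^{(H)}\in\W$ be the vector of zeros of the $N$th probabilist's Hermite polynomial. Nakano, Trinh and Wang \cite{NTW} proved that in the freezing regime $\beta\to\infty$, the solution of \eqref{DBM} converges in probability to the finite free convolution
\[
\lambda^{(\infty)}(t):=a\boxplus_N\sqrt t\,z^{(H)}.
\]
Their proof uses the fact that the elementary symmetric polynomials of the particles have a linear drift which is free of $\beta$. Writing $p_x(z)=\prod_i(z-x_i)$, one gets from the same fact
\begin{equation}\label{mean}
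\Ex\big[p_{\lambda^{(\beta)}(t)}(z)\big]=p_{\lambda^{(\infty)}(t)}(z)\qquad\text{for every }\beta>0.
\end{equation}
See \cite{GM20,KMV21} for earlier identities of this kind.

The characteristic polynomials therefore have a constant mean, and they concentrate at that mean as $\beta$ grows. Sample means behave in the same way, and they form a reverse martingale. This paper answers the following question.
\begin{quote}
\emph{Can the processes \eqref{DBM} be coupled over all $\beta$ so that \eqref{mean} becomes a martingale identity, and the freezing limit becomes martingale convergence?}
\end{quote}

One special case is elementary. The variables $H_{N,\beta}(i,i)$ and $H_{N,\beta}(i,i+1)^2$ can be written as $\ell(\beta)/\beta$ for independent L\'evy processes $\ell$, so they are independent reverse martingales in $\beta$. Since $\det(z-H_{N,\beta})$ is affine in each of them, it is a reverse martingale too. This argument is confined to $a=0$ and to a single time, and the martingale it produces has jumps.

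We show that the answer is yes for all initial data and for the whole path, with a continuous martingale. The coupling also controls the following class of nonlinear functions. Let $\Sym_N$ be the space of real symmetric $N\times N$ matrices, and let $\spec A\in\W$ be the ordered spectrum of $A\in\Sym_N$.

\begin{definition}
A function $F\colon\W^m\to\R$ is \emph{rank-one convex} if
\[
s\mapsto F\big(\spec(A_1+sv_1v_1^\tran),\dots,\spec(A_m+sv_mv_m^\tran)\big)
\]
is convex on $\R$ for all $A_j\in\Sym_N$ and $v_j\in\R^N$. We denote by $\cC_m$ the set of such functions which are continuous and have at most polynomial growth.
\end{definition}

Throughout, $\tau=1/\beta\in[0,\infty)$ is the temperature. The main result is as follows.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $a\in\W$. There is a $\W$-valued random field $\Lambda(\tau,t)$, $\tau,t\ge0$, with jointly continuous sample paths and the following properties. Let $\cG_\tau$ be the $\sigma$-field generated by $\{\Lambda(\sigma,t):\sigma\le\tau,\ t\ge0\}$.
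\begin{enumerate}[label=\rm(\roman*)]
\item $\Lambda(0,t)=a\boxplus_N\sqrt t\,z^{(H)}$, and for each $\tau>0$ the process $\Lambda(\tau,\cdot)$ has the law of the solution of \eqref{DBM} with $\beta=1/\tau$.
\item For all $t\ge0$, $z\in\R$ and $\tau\le\tau'$,
\[
\Ex\Big[\prod_{i=1}^N\big(z-\Lambda_i(\tau',t)\big)\,\Big|\,\cG_\tau\Big]=\prod_{i=1}^N\big(z-\Lambda_i(\tau,t)\big).
\]
\item For all $F\in\cC_m$ and $t_1,\dots,t_m\ge0$, the process $\tau\mapsto F(\Lambda(\tau,t_1),\dots,\Lambda(\tau,t_m))$ is a $(\cG_\tau)$-submartingale.
\end{enumerate}
\end{theorem}

Taking expectations shows that the freezing limit is approached monotonically.

\begin{corollary}\label{cor:mono}
For $a\in\W$ and $F\in\cC_m$, the function $\beta\mapsto\Ex F(\lambda^{(\beta)}(t_1),\dots,\lambda^{(\beta)}(t_m))$ is nonincreasing on $(0,\infty]$. In particular, the following quantities are nonincreasing in $\beta$:
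\begin{enumerate}[label=\rm(\alph*)]
\item $\Ex\,\varphi\big(p_{\lambda^{(\beta)}(t_1)},\dots,p_{\lambda^{(\beta)}(t_m)}\big)$, for any convex function $\varphi$ of the coefficients with polynomial growth;
\item $\Ex\,\varphi(\lambda^{(\beta)}(t))$, for any symmetric convex function $\varphi$ on $\R^N$ with polynomial growth;
\item $\Ex\big[\,|p_{\lambda^{(\beta)}(t)}(z)|^\gamma\,\mathbf 1\{\#\{i:\lambda_i^{(\beta)}(t)<z\}=k\}\big]$, for any $z\in\R$, $\gamma\ge1$ and $0\le k\le N$.
\end{enumerate}
\end{corollary}

For example, for every $A\in\Sym_N$ and $F\in\cC_1$,
\begin{align*}
\Ex F(\spec(A+\mathrm{GOE}))&\ge\Ex F(\spec(A+\mathrm{GUE}))\\
&\ge\Ex F(\spec(A+\mathrm{GSE}))\ge F(\spec A\boxplus_N z^{(H)}).
\end{align*}
At a fixed time, the martingale can be lifted to real matrices.

\begin{theorem}\label{thm:matrix}
Let $N\ge2$, $a\in\W$ and $t>0$ be fixed. There is a continuous $\Sym_N$-valued process $M(\tau)$, $\tau\ge0$, with the following properties.
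\begin{enumerate}[label=\rm(\roman*)]
\item The law of $M(\tau)$ is invariant under orthogonal conjugation, and $\spec M(\cdot)$ has the law of $\Lambda(\cdot,t)$.
\item $G(M(\tau))$ is a submartingale whenever $G\colon\Sym_N\to\R$ is continuous, has polynomial growth, and is convex along every line $s\mapsto A+svv^\tran$. In particular, all entries and all minors of $M(\tau)$ are martingales.
\end{enumerate}
\end{theorem}

For $a=0$ and $t=1$, the matrix $M(1)$ is a GOE matrix. Its conditional expectations $M(1/2)$, $M(1/4)$ and $M(0)$ have, respectively, the GUE spectrum, the GSE spectrum and the Hermite zeros as eigenvalues.

We now describe related work. The closest comparison in $\beta$ is due to Baslingker \cite[Theorem~5]{Bas23}, who showed from the tridiagonal models that the expected power sums of the Gaussian and Laguerre beta ensembles are nonincreasing in $\beta$. Corollary~\ref{cor:mono}(b) extends the Gaussian statement from even powers to symmetric convex functions, and from $a=0$ to arbitrary initial data. The same paper compares largest eigenvalues stochastically when $\beta N$ is held fixed, following a result of Pedreira \cite{Ped22} on Tracy--Widom distributions. These results concern one-time distributions and do not involve martingale couplings.

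The problem of constructing martingales with prescribed marginals is the subject of \cite{HPRY}. A standard way to compare diffusions with different noise levels is to show that the semigroup preserves convexity \cite{EJS98}. Here convexity in the coefficients is not preserved (Remark~\ref{rem:convex}), and rank-one convexity takes its place. That notion, and its relation to martingales with rank-one increments, comes from the calculus of variations \cite{Ped93,Sve92}. The second-order operator in Lemma~\ref{lem:coupling} is the noise part of the diffusion of two consecutive minors found by Adler, Nordenstam and van Moerbeke \cite{ANvM}, who also considered that diffusion for general $\beta$. We use the operator without drift, to couple all rank-one perturbations in a given direction at once.

Our field is obtained by compactness, and we do not claim that it is unique.

Section~\ref{sect:FFC} collects what we need about finite free convolution and rank-one perturbations. Theorems~\ref{thm:main} and~\ref{thm:matrix} are proved in Sect.~\ref{sect:main}, and Corollary~\ref{cor:mono} in Sect.~\ref{sect:mono}. Section~\ref{sect:Laguerre} comments on the Laguerre case, where we do not settle the analogous question. An appendix contains standard facts on moments.

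\section{Finite free convolution and rank-one perturbations}\label{sect:FFC}

Let $e_k$ be the $k$th elementary symmetric polynomial. For $a,b\in\W$, the finite free convolution $c=a\boxplus_Nb$ is defined by
\[
e_k(c)=\sum_{i+j=k}\frac{(N-i)!\,(N-j)!}{N!\,(N-k)!}\,e_i(a)e_j(b),\qquad k=1,\dots,N.
\]
By a theorem of Szeg\H{o} and Walsh, the entries of $c$ are real, so we may take $c\in\W$ (see \cite{MSS22}).

Let $\cR$ be the set of monic real-rooted polynomials of degree $N$. It is closed in the space of coefficients, and $x\mapsto p_x$ is a homeomorphism from $\W$ onto $\cR$. We identify these two sets. A symmetric polynomial $f(x)$ is then a polynomial $f(p)$ in the coefficients of $p=p_x$.

Convolution with Hermite zeros is given by a linear operator on polynomials \cite[Appendix~B]{NTW}:
\begin{equation}\label{heat}
p_{a\boxplus_N\sqrt t\,z^{(H)}}=R_t\,p_a,\qquad R_t:=\exp\Big(-\frac t2\frac{d^2}{dz^2}\Big).
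\end{equation}
The operator $R_t$ is invertible and preserves degrees and leading coefficients. By \eqref{heat}, it maps $\cR$ into itself for $t\ge0$.

\begin{definition}
A \emph{pencil} is a pair $(p,q)$ of real monic polynomials, of degrees $N$ and $N-1$, such that $p-sq\in\cR$ for all $s\in\R$. The set of pencils is denoted by $\cS$.
\end{definition}

Through the coefficients, $\cS$ is a closed subset of $\R^{2N-1}$. By linearity,
\begin{equation}\label{heat-pencil}
(p,q)\in\cS\quad\Longrightarrow\quad(R_tp,R_tq)\in\cS\qquad(t\ge0).
\end{equation}
For $A\in\Sym_N$ and a unit vector $v\in\R^N$, put
\[
\Phi(A,v)=\big(\det(z-A),\ v^\tran\adj(z-A)\,v\big).
\]
If $\Phi(A,v)=(p,q)$, then the matrix determinant lemma gives
\begin{equation}\label{rank-one}
\det(z-A-svv^\tran)=p(z)-sq(z).
\end{equation}
Hence $\Phi$ takes values in $\cS$. When $A=\diag(x)$ and $w_i=v_i^2$, we have $\Phi(A,v)=\Psi(x,w)$, where
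\[
\Psi(x,w):=\Big(p_x,\ \sum_{i=1}^Nw_i\frac{p_x}{z-x_i}\Big)
\]
for $x\in\R^N$ and a probability vector $w$.

\begin{lemma}\label{lem:pencil}
Let $(p,q)\in\cS$.
\begin{enumerate}[label=\rm(\roman*)]
\item We can write $(p,q)=\Psi(x,w)$, with $w_iw_j=0$ whenever $i\ne j$ and $x_i=x_j$.
\item For every $A\in\Sym_N$ with characteristic polynomial $p$, there is a unit vector $v$ with $\Phi(A,v)=(p,q)$. It can be chosen as a Borel function of $(A,p,q)$.
\item If $\Phi(A,v)=\Phi(A',v')$, then $(A',v')=(OAO^\tran,Ov)$ for some orthogonal matrix $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g=q/p$ is holomorphic and nonconstant in the upper half-plane. It takes no nonzero real value there, because every $p-sq$ is real-rooted. Its image is open, so it takes no real value at all. Since $g(z)\sim1/z$ at infinity, its imaginary part is negative. Therefore its poles are simple, with positive residues which sum to one. Assigning the residue at each pole $c$ to the first index $i$ with $x_i=c$ gives (i).

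For (ii), take an ordered orthonormal eigenbasis $u_1,\dots,u_N$ of $A$, chosen in a Borel way, and set $v=\sum_i\sqrt{w_i}\,u_i$. For (iii), note that $p$ determines the eigenvalues with their multiplicities, while the residues of $q/p$ are the squared lengths of the projections of $v$ onto the eigenspaces.
\end{proof}

\section{Beta Dyson's Brownian motions at all temperatures}\label{sect:main}

For $h\ge0$, let $K_h(p_x,\cdot)$ be the law of $p_{x+\sqrt{2h}Z}$, where $Z$ is a standard Gaussian vector in $\R^N$. This law does not depend on the ordering of $x$. Thus $(K_h)_{h\ge0}$ is a semigroup of weakly continuous Markov kernels on $\cR$.

The plan of the proof is as follows. We approximate \eqref{DBM} by a chain which alternates $K_{\tau/n}$ and $R_{1/n}$. The second operation maps pencils to pencils by \eqref{heat-pencil}, and Lemma~\ref{lem:coupling} shows that the first can be made to do the same. Moving one root by an amount $\xi$ is a displacement along a pencil. Its effect on the entire future of the chain can therefore be made exactly linear in $\xi$. In Lemma~\ref{lem:discrete} we raise the temperature by many such moves with centered $\xi$. We then let $n\to\infty$.

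We will use the operators
\[
\Delta=\sum_i\partial_i^2,\qquad\cD=\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j},\qquad L_\tau=\tau\Delta+\cD.
\]
They map the finite-dimensional space $\cP_d$ of symmetric polynomials of degree at most $d$ into $\cP_{d-2}$.

\subsection{Gaussian perturbations along a pencil}

\begin{lemma}\label{lem:coupling}
For each $h\ge0$ there is a Markov kernel $\widehat K_h$ on $\cS$ such that, if $(P,Q)$ has law $\widehat K_h((p,q),\cdot)$, then
\begin{equation}\label{coupling}
P-sQ\ \text{ has law }\ K_h(p-sq,\cdot)\qquad\text{for every }s\in\R.
\end{equation}
\end{lemma}

\begin{proof}
\underline{Step 1} (An operator on $\cS$).
Let $(E_\nu)$ be an orthonormal basis of $\Sym_N$ for the inner product $\tr(AB)$, and let $\partial_{E_\nu}$ be the derivative with respect to $A$ in the direction $E_\nu$. The matrix
\[
\Gamma(A,v)=\sum_\nu\big(\partial_{E_\nu}\Phi(A,v)\big)^{\otimes2}
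\]
does not depend on the basis, and it is unchanged by $(A,v)\mapsto(OAO^\tran,Ov)$. By Lemma~\ref{lem:pencil}, $\Gamma=c\circ\Phi$ for a unique matrix-valued function $c$ on $\cS$. The continuous surjection $\Phi$ is proper, because $\tr A^2$ is a polynomial in the coefficients of $\det(z-A)$. So $\Phi$ is a quotient map and $c$ is continuous. For $f\in C^2(\R^{2N-1})$, define
\[
\cL f(u)=\tr\big(c(u)\nabla^2f(u)\big),\qquad u\in\cS.
\]

To compute $c$, take $A=\diag(x)$, $v_i=\sqrt{w_i}$, and the basis formed from the matrix units as $E_{ii}$ and $(E_{ij}+E_{ji})/\sqrt2$, $i<j$. The derivative of $\Phi$ in the direction $E_{ii}$ is $\partial_{x_i}\Psi$. From $\adj(z-A)=\det(z-A)(z-A)^{-1}$, the derivative in the direction $(E_{ij}+E_{ji})/\sqrt2$ is $\sqrt{2w_iw_j}\,r_{ij}$, where
\[
r_{ij}=\Big(0,\ \frac{p_x}{(z-x_i)(z-x_j)}\Big).
\]
Hence
\begin{equation}\label{c}
c(\Psi(x,w))=\sum_i(\partial_{x_i}\Psi)^{\otimes2}+2\sum_{i<j}w_iw_j\,r_{ij}^{\otimes2}.
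\end{equation}
The coefficients of any monic divisor of $p_x$ are bounded by $2^N\prod_i\max(1,|x_i|)$. By Landau's inequality, this product is at most the Euclidean norm of the full coefficient vector of $p_x$. It follows from \eqref{c} that
\begin{equation}\label{growth}
\|c(u)\|\le C(1+|u|^2),\qquad u\in\cS.
\end{equation}

\underline{Step 2} (The positive maximum principle).
Suppose that $f|_\cS$ attains its maximum at $u$, and write $u=\Psi(x,w)$ as in Lemma~\ref{lem:pencil}(i). The map $\Psi$ is affine in $x_i$. So the line through $u$ in the direction $\partial_{x_i}\Psi$ lies in $\cS$, and $\nabla^2f(u)[\partial_{x_i}\Psi,\partial_{x_i}\Psi]\le0$.

Next let $i<j$ with $w_iw_j>0$, so that $x_i\ne x_j$. With $\delta_1,\dots,\delta_N$ the standard basis of $\R^N$, we have
\[
u+\varepsilon(x_i-x_j)\,r_{ij}=\Psi\big(x,w+\varepsilon(\delta_i-\delta_j)\big)\in\cS
\]
for all small $\varepsilon$ of either sign. Thus $\nabla^2f(u)[r_{ij},r_{ij}]\le0$. By \eqref{c}, $\cL f(u)\le0$. Applying this to $\pm f$ with $f|_\cS=0$ also shows that $\cL f$ depends only on $f|_\cS$.

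\underline{Step 3} (A process on $\cS$).
We use the following theorem \cite[Chapter~4, Theorem~5.4]{EK86}. Let $E$ be a locally compact separable metric space, and consider a densely defined linear operator on $C_0(E)$ which satisfies the positive maximum principle. Then, for every initial law, its martingale problem has a c\`adl\`ag solution in the one-point compactification of $E$.

Apply this to $E=\cS$ and to $\cL$ acting on restrictions of $C_c^\infty(\R^{2N-1})$. We get a solution $U_t=(P_t,Q_t)$ started at $(p,q)$. Let $\phi\in C_c^\infty$ equal $1$ near the origin, and put $\phi_\kappa(u)=\phi(u/\kappa)$ for $\kappa\ge1$. By \eqref{growth}, $\phi_\kappa\to1$ and $\cL\phi_\kappa\to0$ boundedly and pointwise on $\cS$. By the criterion \cite[Chapter~4, Theorem~3.8]{EK86}, this implies that $U$ has c\`adl\`ag paths in $\cS$ itself.

To bound moments, let $\rho(u)=(1+|u|^2)^k$. Take a smooth nondecreasing $\theta$ with $\theta(y)=y$ on $[0,1]$ which is constant on $[2,\infty)$. The function $\rho_\kappa=\kappa\,\theta(\rho/\kappa)$ is constant outside a compact set, and \eqref{growth} gives $|\cL\rho_\kappa|\le C_k\rho_\kappa$ uniformly in $\kappa$. Gronwall's inequality and Fatou's lemma yield $\Ex\rho(U_t)\le e^{C_kt}\rho(U_0)$. Now apply the martingale property to $f\phi_\kappa$ and let $\kappa\to\infty$. By dominated convergence,
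\[
f(U_t)-\int_0^t\cL f(U_{t'})\,dt'
\]
is a martingale for every polynomial $f$ on $\R^{2N-1}$.

\underline{Step 4} (The law of $P_t-sQ_t$).
Fix $s\in\R$ and a symmetric polynomial $f$, and set $f_s(p,q)=f(p-sq)$. Let $(p,q)=\Phi(A,v)$ and $B=A+svv^\tran$. Since $(p,q)\mapsto p-sq$ is affine, \eqref{rank-one} gives
\[
\cL f_s(p,q)=\sum_\nu\nabla^2f(p-sq)\big[\partial_{E_\nu}\det(z-B),\ \partial_{E_\nu}\det(z-B)\big],
\]
where the Hessian is taken in the coefficients. We are free to choose the basis $(E_\nu)$ as in Step~1, but relative to an eigenbasis of $B$. The off-diagonal directions then contribute zero. The diagonal ones give the vectors $\partial_{y_i}p_y$, where $y=\spec B$. As $p_y$ is affine in each $y_i$, we obtain
\[
\cL f_s(p,q)=\sum_i\partial_{y_i}^2f(y)=(\Delta f)(p-sq).
\]
Thus $P_t-sQ_t$ satisfies the hypothesis of Lemma~\ref{lem:moments} with $L=\Delta$. So does the ordered version of $y+\sqrt2\,b(t)$, where $b$ is a standard Brownian motion in $\R^N$. By Lemmas~\ref{lem:moments} and~\ref{lem:determinacy}, the two have the same law at time $h$. Hence the law of $U_h$ satisfies \eqref{coupling}.

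\underline{Step 5} (Measurability).
Consider the set of pairs $((p,q),\mu)$, where $\mu$ is a probability measure on $\cS$ satisfying \eqref{coupling}. It is closed, because $K_h$ is weakly continuous. Its section over each $(p,q)$ is nonempty by Step~4. That section is also compact, because \eqref{coupling} fixes the laws of $P$ and $P-Q$. A Borel set with nonempty compact sections admits a Borel selection \cite[Theorem~18.18]{Kec95}, which we take as $\widehat K_h$.
\end{proof}

\subsection{Raising the temperature by rank-one moves}

Fix $n\ge1$. For an integer $r\ge0$, a \emph{chain of level $r$} is a Markov chain $(Y_k)_{0\le k\le n^2}$ on $\cR$ with $Y_0=p_a$, each step of which applies the kernel $K_{r/n^2}$ and then the map $R_{1/n}$. The indices $r$ and $k$ correspond to temperature $r/n$ and time $k/n$.

\begin{lemma}\label{lem:discrete}
There are random matrices $X^r_k\in\Sym_N$, $0\le r,k\le n^2$, with the following properties.
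\begin{enumerate}[label=\rm(\roman*)]
\item $X_k^0=\diag\lambda^{(\infty)}(k/n)$, and for each $r$ the characteristic polynomials of $(X_k^r)_k$ form a chain of level $r$.
\item The sequence $(X_k^{r+1})_k$ is obtained from $(X_k^r)_k$ by successive moves, indexed by $(l,i)$ with $1\le l\le n^2$ and $1\le i\le N$. The move $(l,i)$ leaves the current matrices $X_k$ unchanged for $k<l$, and replaces
\[
X_k\quad\text{by}\quad X_k+\xi\,v_kv_k^\tran\qquad\text{for all }k\ge l.
\]
Here the $v_k$ are random unit vectors. The variable $\xi$ is centered Gaussian with variance $2/n^2$, and it is independent of the $v_k$ and everything constructed earlier.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{heat}, property (i) holds for $r=0$. Say that a chain has \emph{type $(r,l)$} if it uses $K_{(r+1)/n^2}$ in its first $l$ steps and $K_{r/n^2}$ afterwards. Type $(r,0)$ is level $r$, and type $(r,n^2)$ is level $r+1$. It suffices to pass from type $(r,l-1)$ to type $(r,l)$ by moves $(l,1),\dots,(l,N)$.

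For $p\in\cR$, let $\Pi(p)$ be the law of the chain indexed by $l\le k\le n^2$ which starts at $R_{1/n}p$ and makes steps of level $r$. For $(p,q)\in\cS$, let $\widehat\Pi(p,q)$ be the law of the $\cS$-valued chain $(P_k,Q_k)_{l\le k\le n^2}$ which starts at $(R_{1/n}p,R_{1/n}q)$, and each step of which applies $\widehat K_{r/n^2}$ and then $R_{1/n}$ to both components. Lemma~\ref{lem:coupling} and the linearity of $R_{1/n}$ show that, under $\widehat\Pi(p,q)$,
\begin{equation}\label{path-coupling}
(P_k-sQ_k)_{k\ge l}\ \text{ has law }\ \Pi(p-sq)\qquad\text{for every }s\in\R.
\end{equation}

Suppose that the characteristic polynomials $Y_k$ of the current matrices $X_k$ have type $(r,l-1)$. Let $y\in\W$ be the vector of roots of $R_{1/n}^{-1}Y_l$. Given $Y_0,\dots,Y_{l-1}$, the polynomial $p_y$ has law $K_{r/n^2}(Y_{l-1},\cdot)$. Denote by $\xi_i$ the Gaussian variable of the move $(l,i)$, and put
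\[
y^{i}=y+\sum_{j\le i}\xi_j\delta_j,\qquad\cH_i=\sigma(Y_0,\dots,Y_{l-1},y,\xi_1,\dots,\xi_i).
\]
We construct the moves so that the following holds after $i$ of them:
\begin{equation}\label{induction}
\text{given $\cH_i$, the current sequence $(Y_k)_{k\ge l}$ has law $\Pi(p_{y^i})$.}
\end{equation}

For $i=0$ this is the Markov property. Assume it for $i-1$, and let $p=p_{y^{i-1}}$ and $q=p/(z-y_i)$. Then $p-sq=p_{y^{i-1}+s\delta_i}$, so $(p,q)$ is an $\cH_{i-1}$-measurable pencil. By \eqref{path-coupling} with $s=0$, the first marginal of $\widehat\Pi(p,q)$ is the conditional law of $(Y_k)_{k\ge l}$. After enlarging the probability space, we can therefore sample $(Q_k)_{k\ge l}$ from a regular conditional distribution so that $(Y_k,Q_k)_{k\ge l}$ has law $\widehat\Pi(p,q)$ given $\cH_{i-1}$.

By Lemma~\ref{lem:pencil}(ii), choose unit vectors $v_k$ with $\Phi(X_k,v_k)=(Y_k,Q_k)$. Then sample $\xi_i$ independently of all previous variables and perform the move. By \eqref{rank-one}, the new characteristic polynomials are $Y_k-\xi_iQ_k$. By \eqref{path-coupling}, their law given $\cH_i$ is $\Pi(p-\xi_iq)=\Pi(p_{y^i})$. This proves \eqref{induction}.

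Finally, given $Y_0,\dots,Y_{l-1}$, the polynomial $p_{y^N}$ has law
\[
(K_{r/n^2}K_{1/n^2})(Y_{l-1},\cdot)=K_{(r+1)/n^2}(Y_{l-1},\cdot).
\]
Together with \eqref{induction} for $i=N$, this says that the new chain has type $(r,l)$.
\end{proof}

We record two consequences of property (ii). First, for $r\le r'$, the difference $X_k^{r'}-X_k^r$ is a sum of $Nk(r'-r)$ martingale differences, each with Hilbert--Schmidt norm $|\xi|$. Burkholder's and Minkowski's inequalities give, for every integer $j\ge1$,
\begin{equation}\label{increments}
\Ex\|X_k^{r'}-X_k^r\|^{2j}\le C_j\Big(N\,\frac kn\,\frac{r'-r}n\Big)^j,
\end{equation}
with $C_j$ independent of $n$.

Second, let $G\colon\Sym_N^m\to\R$ be continuous, of polynomial growth, and convex along all lines $s\mapsto(A_j+sv_jv_j^\tran)_{j\le m}$ with $v_j\in\R^N$. By Jensen's inequality, no move decreases $G$ in conditional expectation. Therefore
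\begin{equation}\label{sub}
\Ex\big[G(X^{r'}_{k_1},\dots,X^{r'}_{k_m})\,\big|\,X_k^{r''},\ r''\le r,\ k\le n^2\big]\ge G(X^r_{k_1},\dots,X^r_{k_m}),\qquad r\le r'.
\end{equation}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\underline{Step 1} (A field at dyadic points).
Let $D$ be the set of nonnegative dyadic rationals, and let $n$ run through the powers of $2$. For $(\tau,t)\in D^2$, the matrix $X^{n\tau}_{nt}$ is defined for all large $n$. By \eqref{increments} with $r=0$, each of its moments is bounded uniformly in $n$ and locally uniformly in $(\tau,t)$. Along a subsequence, these matrices converge in finite-dimensional distributions to a field $X(\tau,t)$, $(\tau,t)\in D^2$. Expectations of continuous functions of polynomial growth converge as well. In particular,
\begin{equation}\label{holder}
\Ex\|X(\tau',t)-X(\tau,t)\|^{2j}\le C_j\big(Nt\,|\tau'-\tau|\big)^j.
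\end{equation}
Put $\Lambda(\tau,t)=\spec X(\tau,t)$.

\underline{Step 2} (The law at a dyadic temperature).
On $\cP_d$, the kernel $K_h$ acts as $e^{h\Delta}$, and composition with $R_t$ acts as $e^{t\cD}$ by \eqref{flow}. So one step of a chain of level $n\tau$ acts as $e^{\tau\Delta/n}e^{\cD/n}$. Since $\cP_d$ is finite-dimensional, the Lie product formula gives
\[
\big(e^{\tau\Delta/n}e^{\cD/n}\big)^{nt}\to e^{tL_\tau}.
\]
By the Markov property, $\Lambda(\tau,\cdot)$ satisfies the moment formula \eqref{moments} at dyadic times, with $L=L_\tau$ and initial point $a$. The process $\lambda^{(1/\tau)}$ satisfies the same formula. By Lemma~\ref{lem:determinacy}, their finite-dimensional distributions on $D$ agree.

\underline{Step 3} (Continuity).
For dyadic parameters in a bounded set and all $j\ge1$, we claim that
\begin{equation}\label{KC}
\Ex\big|e_k(\Lambda(\tau',t'))-e_k(\Lambda(\tau,t))\big|^{2j}\le C\big(|\tau'-\tau|+|t'-t|\big)^j.
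\end{equation}
For increments in $\tau$, this follows from \eqref{holder} and the Cauchy--Schwarz inequality, since $e_k(\spec X)$ is a polynomial in the entries of $X$. For increments in $t$, Step~2 allows us to replace $\Lambda(\tau,\cdot)$ by $\lambda^{(1/\tau)}$. By It\^o's formula, or by \eqref{flow} if $\tau=0$,
\[
de_k(\lambda^{(1/\tau)})=\sqrt{2\tau}\sum_i\partial_ie_k(\lambda^{(1/\tau)})\,db_i+\cD e_k(\lambda^{(1/\tau)})\,dt.
\]
The integrands are polynomials, whose moments are locally bounded in $(\tau,t)$ by \eqref{moments}. The Burkholder--Davis--Gundy inequality now gives \eqref{KC}.

By the Kolmogorov--Chentsov theorem, the coefficients of $p_{\Lambda(\tau,t)}$ almost surely extend continuously from $D^2$ to $[0,\infty)^2$. Since $\cR$ is closed and homeomorphic to $\W$, this extends $\Lambda$ to a continuous field. Its moments are locally bounded by Fatou's lemma. Both sides of \eqref{moments} are continuous in $(\tau,t_1,\dots,t_m)$, so that formula extends to all parameters. Lemma~\ref{lem:determinacy} then gives (i).

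\underline{Step 4} (The submartingale property).
Let $F\in\cC_m$, and write $F_\tau=F(\Lambda(\tau,t_1),\dots,\Lambda(\tau,t_m))$. Let $g\ge0$ be bounded and continuous, let $s_1,\dots,s_l\ge0$, and let $\sigma_1,\dots,\sigma_l\le\tau\le\tau'$. When all parameters are dyadic, \eqref{sub} and Step~1 give
\[
\Ex\big[(F_{\tau'}-F_\tau)\,g\big(\Lambda(\sigma_1,s_1),\dots,\Lambda(\sigma_l,s_l)\big)\big]\ge0.
\]
For general parameters, round each one down to a multiple of $2^{-j}$, which preserves their order, and let $j\to\infty$. The inequality persists by continuity and uniform integrability. This proves (iii).

By \eqref{rank-one}, the functions $x\mapsto\pm p_x(z)$ both belong to $\cC_1$. Hence (iii) implies (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
We keep the notation of the preceding proof. Choose $t_j\in D$ with $t_j\to t$. By \eqref{holder}, a subsequence of the processes $(X(\tau,t_j))_{\tau\in D}$ converges in finite-dimensional distributions to a process $\widetilde M$, and all moments converge. The limit satisfies \eqref{holder} as well, so it extends continuously to $\tau\ge0$. Since $\Lambda$ is continuous, $\spec\widetilde M(\cdot)$ has the law of $\Lambda(\cdot,t)$. As in Step~4, inequality \eqref{sub} passes to these limits. Thus $G(\widetilde M(\tau))$ is a submartingale, in the filtration of $\widetilde M$, for every $G$ as in (ii).

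Let $O$ be an independent Haar orthogonal matrix, and put $M(\tau)=O\widetilde M(\tau)O^\tran$. Then (i) holds. For each fixed $O$, the function $A\mapsto G(OAO^\tran)$ satisfies the same assumptions as $G$, with the same growth bound. Conditioning on $O$ therefore gives the submartingale property. Every minor is affine along the lines $A+svv^\tran$, so both it and its negative are submartingales.
\end{proof}

\section{Monotonicity in the inverse temperature}\label{sect:mono}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
The first assertion follows by taking expectations in Theorem~\ref{thm:main}(iii). It remains to check that the listed functions are rank-one convex.

For (a), the characteristic polynomials are affine in $s$ by \eqref{rank-one}. For (b), Davis's theorem \cite{Dav57} states that $A\mapsto\varphi(\spec A)$ is convex whenever $\varphi$ is symmetric and convex.

The function in (c) with $\gamma=1$ is \v Sver\'ak's example \cite{Sve92}, and we recall the short argument. Put
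\[
F(x)=|p_x(z)|\,\mathbf 1\{\#\{i:x_i<z\}=k\}.
\]
It is continuous, since the indicator is locally constant where $p_x(z)\ne0$. Along a line $A+svv^\tran$, the function $\psi(s)=\det(z-A-svv^\tran)$ is affine. If $\psi$ is constant, then so is $F$. Otherwise $\psi$ has exactly one zero. The number of eigenvalues below $z$ is constant on each side of that zero, and it has different parities on the two sides. Hence, along the line, $F$ equals $0$, $\max(\psi,0)$ or $\max(-\psi,0)$. In each case $F^\gamma$ is convex in $s$ for $\gamma\ge1$.
\end{proof}

Applying (b) to the sum of the $k$ largest coordinates shows that $\Ex\lambda^{(\beta)}(t)$ majorizes $\Ex\lambda^{(\beta')}(t)$ for $\beta\le\beta'$. In particular, the vector of expected eigenvalues always majorizes $a\boxplus_N\sqrt t\,z^{(H)}$.

\begin{remark}[Convexity in the coefficients is not preserved]\label{rem:convex}
Let $N=3$, so that $\cD e_1=0$, $\cD e_2=-3$ and $\cD e_3=-e_1$. Modulo affine functions of $(e_1,e_2,e_3)$,
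\[
L_\tau e_3^2\equiv2\tau e_2^2-2(1+2\tau)e_1e_3,\quad L_\tau e_2^2\equiv4\tau e_1^2,\quad L_\tau(e_1e_3)\equiv-e_1^2,\quad L_\tau e_1^2\equiv0.
\]
Therefore
\[
e^{tL_\tau}e_3^2\equiv\big(e_3-(1+2\tau)te_1\big)^2+2\tau t\,e_2^2-2\tau t^2e_1^2.
\]
This quadratic form is indefinite for all $\tau,t>0$. So the semigroup maps the convex function $e_3^2$ of the coefficients to a function which is nowhere convex.
\end{remark}

\begin{remark}[A constant mean is not enough]
Let $A=B=\diag(0,1)$, and let $U$ be a Haar orthogonal or Haar unitary matrix. In both cases the expected characteristic polynomial of $A+UBU^*$ has zeros $1\pm1/\sqrt2$, which form the finite free convolution of the two spectra. The largest eigenvalue is $1+|U_{22}|$. Its mean is $1+2/\pi$ in the real case and $1+2/3$ in the complex case, and
\[
1+\frac2\pi<1+\frac23<1+\frac1{\sqrt2}.
\]
This order is opposite to that of Corollary~\ref{cor:mono}(b). Hence Theorem~\ref{thm:main}(iii) does not extend to sums of arbitrary invariant matrices.
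\end{remark}

\section{Beta Laguerre ensembles and beta Laguerre processes}\label{sect:Laguerre}

The beta Laguerre ensemble with parameter $\alpha>0$ is the spectrum of $B^\tran B$, where $B$ is bidiagonal and its squared entries are independent, with laws $\chi^2_{\beta(\alpha+N-i)}/\beta$ and $\chi^2_{\beta(N-i)}/\beta$ \cite{DE02}. The polynomial $\det(z^2-B^\tran B)$ is the characteristic polynomial of a $2N\times2N$ tridiagonal matrix with zero diagonal, whose off-diagonal entries are the entries of $B$. It is therefore affine in each squared entry. The elementary argument from the introduction then makes it a reverse martingale in $\beta$.

For beta Laguerre processes with arbitrary initial data, the expected characteristic polynomial is again independent of $\beta$, by the computation in \cite[Sect.~5]{NTW}. Our proof does not carry over, because the effect of moving a root cannot be made linear. This is seen already for $N=1$, where
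\[
d\lambda=\frac2{\sqrt\beta}\sqrt\lambda\,db+\alpha\,dt.
\]
If $\lambda(0)=s\ge0$, then $\lambda(t)$ has variance $(4st+2\alpha t^2)/\beta$, which is affine and nonconstant in $s$ for $t>0$. On the other hand, for any square integrable $U$ and $V$, the variance of $U+sV$ is either constant or strictly convex in $s$. We leave open whether the characteristic polynomials of beta Laguerre processes with $N\ge2$ and general initial data can be coupled as a martingale in the temperature.

\appendix
\section{Moments of symmetric polynomials}

The two lemmas below are standard. The same moment argument for \eqref{DBM} appears in \cite[Sect.~3]{RS18}.

\begin{lemma}\label{lem:moments}
Let $L$ be $\Delta$ or $L_\tau$. Let $\zeta$ be an adapted c\`adl\`ag $\W$-valued process with $\zeta(0)=x$, all of whose moments are locally bounded in time. Assume that $f(\zeta(t))-\int_0^tLf(\zeta(s))\,ds$ is a martingale for every symmetric polynomial $f$. Then, for $0\le t_1\le\dots\le t_m$ and symmetric polynomials $f_1,\dots,f_m$,
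\begin{equation}\label{moments}
\Ex\prod_{j=1}^mf_j(\zeta(t_j))=e^{t_1L}\Big(f_1\,e^{(t_2-t_1)L}\big(f_2\cdots e^{(t_m-t_{m-1})L}f_m\big)\Big)(x).
\end{equation}
\end{lemma}

\begin{proof}
Since $L$ lowers degrees, induction on the degree of $f$ shows that the conditional expectation of $f(\zeta(t))$ given the past up to time $s\le t$ is $(e^{(t-s)L}f)(\zeta(s))$. Conditioning successively gives \eqref{moments}.
\end{proof}

For $\tau>0$, the lemma applies to $\zeta=\lambda^{(1/\tau)}$ with $L=L_\tau$. Indeed, It\^o's formula shows that $|\lambda^{(1/\tau)}|^2/(2\tau)$ is a squared Bessel process. Hence $\lambda^{(1/\tau)}(t)$ has Gaussian tails, locally uniformly in $t$, and the local martingales in question are martingales.

The lemma also applies for $\tau=0$. We have
\[
\cD p_x(z)=-\sum_{i<j}\frac{p_x(z)}{(z-x_i)(z-x_j)}=-\frac12p_x''(z).
\]
As $\cD$ is a derivation, the chain rule gives $\frac d{dt}f(R_tp)=(\cD f)(R_tp)$. Therefore
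\begin{equation}\label{flow}
f(R_tp)=(e^{t\cD}f)(p).
\end{equation}

\begin{lemma}\label{lem:determinacy}
Let $(\zeta_1,\dots,\zeta_m)$ and $(\eta_1,\dots,\eta_m)$ be $\W^m$-valued random vectors with finite moments, and assume that $\Ex e^{|\eta_j|}<\infty$ for each $j$. If $\Ex\prod_jf_j(\zeta_j)=\Ex\prod_jf_j(\eta_j)$ for all symmetric polynomials $f_j$, then the two vectors have the same law.
\end{lemma}

\begin{proof}
Shuffle the coordinates of each $\zeta_j$ and each $\eta_j$ by independent uniform permutations. The resulting vectors in $\R^{Nm}$ have the same mixed moments, and one of them has a finite exponential moment. Their laws thus coincide. Sorting each block recovers the original vectors.
\end{proof}

\end{document}
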